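# What Fitness Rankings Decide About Genetic Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

With two alleles, whether selection at a diploid locus preserves diversity depends only on how the genotypes are ranked by fitness. We ask what a strict ranking decides when there are $n$ alleles. Checking whether some fitness values with a given ranking admit a stable polymorphism is $\exists\mathbb R$-complete. Checking whether almost all of them do is $\forall\mathbb R$-hard. A ranking can guarantee a specified polymorphism only if it has two alleles, and we characterize these pairs.

For a uniformly random ranking, the number of guaranteed pairs is asymptotically Poisson with mean about $\frac14\ln n$. With high probability, the largest polymorphism that some choice of fitness values makes stable has $n^{1/3+o(1)}$ alleles. This improves the distribution-free bound $O(\sqrt n)$ for i.i.d. continuous fitnesses. The exponent $1/3$ is attained by distributions that depend on $n$.

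## 1 Introduction

The textbook explanation of genetic diversity is a statement about order. If the heterozygote at a locus with two alleles is fitter than both homozygotes, then selection keeps both alleles [9]. The size of its advantage is irrelevant. This is much of the criterion's value, since comparing genotypes is easier than measuring their fitnesses.

With $n$ alleles the fitnesses form a symmetric matrix, and selection is the replicator dynamics of a symmetric coordination game. Mehta, Panageas, Piliouras and Yazdanbod [13] proved that it is NP-hard to tell from this matrix whether diversity survives with positive probability from a random start. Their positive results, however, use only comparisons. Call a homozygote *dominating* if it is the fittest genotype carrying its allele. In the absence of ties, they show that diversity survives almost surely if no homozygote is dominating, and dies almost surely if all are. For i.i.d. fitnesses from any continuous distribution, the first condition has probability at least $1/3-o(1)$.

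What, then, does the ranking of the genotypes decide? The first condition is exact, because a dominating homozygote attracts all nearby populations. The second is far from necessary. Which rankings rule diversity out, and which guarantee it a chance? How many alleles can a typical ranking keep together?

We show that the first two questions are as hard as solving polynomial inequalities over the reals. In particular, unless $\mathrm{NP}=\exists\mathbb R$, the rankings that allow diversity have no short combinatorial certificates. Typical rankings are much more informative. Nearly all of them guarantee a stable polymorphism, and exhibit one through a simple extension of the two-allele criterion. They also cap the number of coexisting alleles at $n^{1/3+o(1)}$, whatever the fitness values are, and suitable values reach this cap.

## 2 Technical Overview

A ranking *permits* diversity if some compatible fitness matrix has a stable polymorphism. It *forces* diversity if almost every compatible matrix has one. Both notions concern survival with positive probability, as in the decision problem of [13]. All rankings in this paper are strict.

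**Theorem 2.1 (Informal).** *Deciding whether a ranking permits diversity is $\exists\mathbb R$-complete. Deciding whether it forces diversity is $\forall\mathbb R$-hard.*

The unknowns in our reductions are the gaps between fitness values, which a ranking leaves free. An absent allele compares two gaps, weighted by two equilibrium frequencies, and eliminating the frequencies gives an inequality between products of gaps. Forcing a two-allele polymorphism is $\forall\mathbb R$-complete. We leave the exact complexity of unrestricted forcing open.

**Theorem 2.2 (Informal).** *A uniformly random ranking forces diversity with probability $1-O(n^{-1/4})$. With high probability, the largest polymorphism it permits has $n^{1/3+o(1)}$ alleles.*

The exponent comes from three factors. There are about $(n/k)^k$ sets of $k$ alleles. Internal stability puts most of their homozygotes in roughly the worst $1/k$ fraction of the ranking, which costs $k^{-k}$. External stability requires the members to pass a test that all other alleles fail. This costs only $(k/n)^{k/2}$, since each heterozygote serves two members. The product is $(n/k^3)^{k/2}$.

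The difficulty is that the test depends on fitness values chosen after the ranking is seen. A union bound over $n^{\Theta(k)}$ tests would lose the exponent. Our main technical lemma replaces all tests by a fixed family of size $(\log n)^{O(k)}$.

## 3 Related Work

Lewontin, Ginzburg and Tuljapurkar [11] showed that heterozygote advantage does not ensure coexistence of many alleles. Crona et al. [5] study what fitness rankings imply about interactions between loci. The complexity results of [13] assume known fitness values. We borrow their device of auxiliary alleles with dominating homozygotes.

Real complexity classes arise for Nash equilibria and evolutionarily stable strategies with more than two players [16, 1]. Our games have two players, and the nonlinearity comes from the unknown payoffs. Encoding arithmetic by one-sided inequalities follows Mnëv [14] and Shor [17].

Kingman [10] bounded stable polymorphisms by $2.49\sqrt n$ alleles for i.i.d. uniform fitnesses. A bound $O(\sqrt n)$ holds for every continuous distribution; see [15, §1]. Pittel [15] found sets of $2n^{1/3}$ alleles that pass a pairwise necessary condition, but these need not be stable. For fixed smooth densities he conjectured polylogarithmic supports; see also [4]. Our lower bound is consistent with this, and shows that rankings alone cannot prove it. Hart, Rinott and Weiss [8] study two-point evolutionarily stable strategies of nonsymmetric random matrices, where the answer depends on the tail of the distribution.

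## 4 Preliminaries

**Notations.** Alleles are the elements of $[n]$, and genotypes are the unordered pairs $ij$, including $ii$. The simplex is $\Delta_n$, with vertices $e_i$. A point is *mixed* if its support has at least two elements. "With high probability" (w.h.p.) refers to $n\to\infty$.

### 4.1 Dynamics and stability

A *landscape* is a positive symmetric matrix $A$. Selection acts on $\Delta_n$ by
$$x_i'=x_i\frac{(Ax)_i}{x^TAx}.\tag{1}$$

**Definition 4.1** ([13])**.** Let $p\in\Delta_n$ have support $S$, and put $v=p^TAp$. Then $p$ is *Nash stable* if

- $(Ap)_i=v$ for $i\in S$, and $(Ap)_j\le v$ for $j\notin S$;
- $y^TAy\le0$ for every nonzero $y$ supported on $S$ with $\sum_i y_i=0$.

It is *strict Nash stable* if these inequalities are strict.

A *stable polymorphism* is a mixed strict Nash stable point. Allele $j$ *invades* $p$ if $(Ap)_j>v$.

**Theorem 4.2** ([12, 13])**.** *Almost every orbit of (1) converges to a Nash stable point. Every strict Nash stable point is asymptotically stable.*

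Adding a constant to $A$ changes neither notion, so our constructions may use negative entries. A stable polymorphism persists, with the same support, under small changes of $A$.

Outside the zero sets of finitely many nonzero polynomials, every Nash stable point is strict. The polynomials are the determinants of the restricted quadratic forms and the numerators of $(Ap)_j-v$. Thus, for almost every $A$, and almost surely for i.i.d. continuous entries, diversity survives with positive probability exactly when there is a stable polymorphism.

### 4.2 Rankings

**Definition 4.3.** A *ranking* is a strict linear order $\prec$ on the genotypes. A landscape is *compatible* with it if $ij\prec kl$ implies $A_{ij}<A_{kl}$.

The ranking *permits* a set $S$ if $S$ is the support of a stable polymorphism for some compatible landscape. It *forces* $S$ if this holds for almost every compatible landscape. It *permits diversity* if some compatible landscape has a stable polymorphism, and *forces diversity* if almost every one does.

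### 4.3 The existential theory of the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP, and $\forall\mathbb R$ is the class of complements. Feasibility of a system of strict integer polynomial inequalities is $\exists\mathbb R$-complete [16]. A problem lies in $\exists\mathbb R$ if its positive instances have real witnesses verifiable in polynomial time on a real RAM [6].

## 5 Rankings, Stability, and Characterization

We start with some standard consequences of Definition 4.1; compare [11, 13]. Proofs are in the appendix.

**Lemma 5.1.** *Let $A$ be compatible with a ranking, and let $p$ be a mixed Nash stable point with support $S$.*

*(a) For distinct $i,j\in S$, either $ij\succ ii$ or $ij\succ jj$.*

*(b) The point $p$ maximizes $x^TAx$ among populations supported within $S$.*

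*(c) No allele of $S$ has a dominating homozygote.*

A pair $\{a,b\}$ can be stable only if $ab\succ aa$ and $ab\succ bb$. Its equilibrium then satisfies
$$\frac{p_a}{p_b}=\frac{A_{ab}-A_{bb}}{A_{ab}-A_{aa}},\qquad (Ap)_j-v=p_a(A_{aj}-A_{ab})+p_b(A_{bj}-A_{bb}).\tag{2}$$
It is a stable polymorphism exactly when the last expression is negative for every other allele $j$.

**Definition 5.2.** The pair $\{a,b\}$ is a *Kalmus pair* if $ab$ is the fittest genotype carrying $a$ or $b$, and no third allele $j$ has both $aj\succ aa$ and $bj\succ bb$.

**Theorem 5.3.** *A ranking forces $S$ if and only if $S$ is a Kalmus pair. In that case $S$ supports a stable polymorphism in every compatible landscape.*

Forcing a specified set is therefore easy to check. Forcing diversity is harder, because the support may change with the landscape.

## 6 Hardness Results

Both reductions start from the following problem.

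**Definition 6.1.** An *interval system* has real unknowns $t_0<\dots<t_M$, called *marks*. An interval $I$ has two marks as endpoints, and its length is $|I|$. There are two kinds of tests.

- A *linear test* is $|I|<|J|$, where $I$ and $J$ are disjoint.
- A *product test* is $|X||Y|<|Z||W|$, where
$$X=[s_1,s_2],\quad W=[s_2,s_3],\quad Z=[s_3,s_4],\quad Y=[s,s_3].$$
These five marks are distinct and occur in no other product test.

**Lemma 6.2.** *Feasibility of interval systems is $\exists\mathbb R$-hard.*

We describe rankings by ordering marks and genotypes together. Genotypes placed *just above* or *just below* an item form a cluster on that side of it, in arbitrary order unless we specify one. Every compatible landscape extends to values for the marks. Conversely, given values for the marks, we can make the clusters arbitrarily tight.

### 6.1 Hardness for permitting diversity

Rewrite each linear test as $|I||I|<|J||J|$. Every test now has the form $|X||Y|<|Z||W|$, and we know which of $|Y|,|W|$ is larger in any solution.

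Each test receives four *residents* $a,b,r,r'$ and two *challengers* $j,j'$. Each resident $i$ receives a *guard* $g_i$. From bottom to top, the order is as follows.

1. The genotypes $g_ii$.
2. The resident homozygotes, test by test. Within a test, $rr$ and $r'r'$ come first, and $aa\prec bb$ exactly when $|Y|<|W|$.
3. The marks and their clusters. Put $ra$ just below the bottom of $X$ and $ja$ just above its top. Put $rb$ just below the top of $Z$ and $jb$ just above its bottom. Do the same with $(r',j',b,a,Y,W)$ in place of $(r,j,a,b,X,Z)$. All other heterozygotes of two residents go just above $t_0$.
4. The remaining genotypes of a guard and a resident.
5. The heterozygotes of two non-residents, followed by the non-resident homozygotes.

Finally, for each test and each resident $i\ne a,b$, insert $ji$ just above $ri$ and $j'i$ just above $r'i$.

**Lemma 6.3.** *If the system is feasible, this ranking permits diversity. Otherwise no compatible landscape has a mixed Nash stable point.*

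A landscape and a stable polymorphism form a real witness, checkable by Gaussian elimination. Lemmas 6.2 and 6.3 therefore give the next theorem.

**Theorem 6.4.** *Deciding whether a ranking permits diversity is $\exists\mathbb R$-complete.*

The construction also has an unconditional consequence.

**Corollary 6.5.** *For every $m\ge1$, some ranking on $O(m)$ alleles permits diversity, but only in landscapes where two fitness values differ by less than $2^{-2^{m-1}}$ times the range of all values.*

### 6.2 Hardness for forcing diversity

Now keep the two kinds of tests separate, and give each test three alleles $a,b,j$. All homozygotes $jj$ go at the top. All heterozygotes joining different tests go at the bottom.

For a product test, let $bj,bb,ab,aj,aa$ take the places of the marks $s_1,s_2,s_3,s_4,s$.

For a linear test $|I|<|J|$, put $(c,d)=(a,b)$ if $J$ lies above $I$, and $(c,d)=(b,a)$ otherwise. Place

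- $cj$ just below the top of $J$, and $cb$ just above its bottom;
- $db$ just above the top of $I$, and $dj$ just below its bottom;
- $aa$ next to $bb$ in the same cluster, so that $cc\prec dd$.

**Lemma 6.6.** *This ranking forces diversity if and only if the system is infeasible. Every stable polymorphism of a compatible landscape has two alleles.*

**Theorem 6.7.** *Deciding whether a ranking forces diversity is $\forall\mathbb R$-hard. Deciding whether almost every compatible landscape has a stable two-allele polymorphism is $\forall\mathbb R$-complete.*

Hardness follows from Lemmas 6.2 and 6.6. For membership, the second property fails exactly when some compatible landscape has an invader for every pair with $ab\succ aa,bb$. By (2), this is an existential condition.

## 7 Survival of Diversity under Random Rankings

Generate a uniformly random ranking from independent uniform *scores* $u_{ij}\in[0,1]$, where a smaller score means a fitter genotype. Write $L=\ln n$, and let $\mu$ be Lebesgue measure.

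### 7.1 Forced polymorphisms

**Theorem 7.1.** *The number of Kalmus pairs is within total variation distance $O(L^3/\sqrt n)$ of a Poisson variable with mean*
$$\lambda_n=\frac{n}{4n-2}\sum_{i=1}^{n-1}\frac1i=\frac14\ln n+O(1).$$
*In particular, a random ranking forces diversity with probability $1-O(n^{-1/4})$.*

### 7.2 Permitted polymorphisms

**Lemma 7.2.** *Let $n^{1/4}\le k=o(n^{1/3})$. There is a positive, strictly decreasing function $\psi_n$ such that w.h.p. the landscape $A_{ij}=\psi_n(u_{ij})$ has a stable polymorphism with $k$ alleles.*

For the upper bound, cut $[0,1]$ into $n^5$ equal steps. W.h.p. all scores lie in different steps. Up to an additive constant, every compatible landscape is then $A_{ij}=-\phi(u_{ij})$, where $\phi$ is constant on steps, increases strictly from step to step, and satisfies $\phi(1/2)=0$. For such a $\phi$, positive weights $p_i$ and real $\ell$, call
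$$H=\Big\{u\in[0,1]^k:\ \sum_i p_i\phi(u_i)\le\ell\Big\}$$
a *threshold set*.

Given $S$, the *row* of allele $j$ is $(u_{ji})_{i\in S}$. If $S$ is permitted, some threshold set contains the rows of its members and no other row.

**Lemma 7.3.** *W.h.p. every permitted set $S$ of size $k\ge n^{1/3}$ has the following properties.*

*(a) All but at most $k/L$ of its members satisfy $u_{ii}>1-L^3/k$.*

*(b) Every threshold set containing no row of an allele outside $S$ has measure at most $kL^3/n$.*

**Lemma 7.4.** *For large $n$ and $n^{1/3}\le k\le n$, there is a family $\mathcal F$ of $L^{O(k)}$ subsets of $[0,1]^k$ with the following property. For every threshold set $H$ and every list of at most $k$ points of $H$, some $T\in\mathcal F$ contains all but at most $k/L$ of the points and has $\mu(T)=O(\mu(H)+1/n)$. The implied constants are absolute.*

These lemmas determine the exponent.

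**Theorem 7.5.** *There is a constant $C$ such that, for every $\omega(n)\to\infty$, w.h.p. the largest set permitted by a random ranking has size between $n^{1/3}/\omega(n)$ and $n^{1/3}L^C$.*

Independent fitnesses from a common continuous distribution have a uniformly random ranking. Theorems 4.2, 7.1 and 7.5, with Lemma 7.2, thus give the following.

**Corollary 7.6.** *Draw the fitnesses i.i.d. from any continuous distribution on $(0,\infty)$, possibly depending on $n$. W.h.p. diversity survives from a set of starts of positive measure, and almost every orbit retains at most $n^{1/3}L^C$ alleles. For suitable distributions depending on $n$, w.h.p. a set of starts of positive measure retains $n^{1/3-o(1)}$ alleles.*

# Appendix

## A Missing Proofs of Section 5

### A.1 Proof of Lemma 5.1

Taking $y=e_i-e_j$ gives $2A_{ij}\ge A_{ii}+A_{jj}$, which proves (a). Taking $y=x-p$ gives $x^TAx\le v$, which proves (b). In particular $A_{ii}\le v=(Ap)_i$ for $i\in S$. Since $p$ is mixed, $ii$ is not dominating. ∎

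### A.2 Proof of Theorem 5.3

For a Kalmus pair, every other allele is worse than $a$ against both members, or worse than $b$ against both. So the pair is stable in every compatible landscape.

Conversely, suppose that $S$ is forced. For a genotype $g$, let $U_g$ be the indicator matrix of the genotypes $\succeq g$. Sums of these matrices lie in the closure of the open cone of compatible landscapes.

Let $g$ be the fittest genotype within $S$. Near $U_g$, Lemma 5.1(b) gives $v\ge\frac12-o(1)$, while a member of $S$ not occurring in $g$ has fitness $o(1)$. Hence $S=\{a,b\}$ and $g=ab$.

Suppose that $aj\succ ab$ for a third allele $j$. Adding a large multiple of $U_{aj}$ to a compatible landscape leaves the pair's equilibrium unchanged and makes $j$ invade. Invasion is an open condition, so this is impossible. The same applies to $bj$.

Finally, suppose that $aj\succ aa$ and $bj\succ bb$, with $aj\succ bj$ by symmetry. At $U_{aj}+U_{bj}$ we have $A_{aj}=A_{ab}>A_{aa}$ and $A_{bj}>A_{bb}$. By (2), $j$ invades there and in all nearby landscapes, a contradiction. ∎

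## B Missing Proofs of Section 6 (Hardness)

### B.1 Proof of Lemma 6.2

Start with a system of strict polynomial inequalities. Write each variable and each intermediate value as a difference of positive quantities. Every inequality becomes $P<Q$, where $P$ and $Q$ have separate polynomial-size circuits using only positive variables, $1$, addition and multiplication.

Introduce a positive variable for each gate. In $P$, require it to exceed the sum or product of its inputs. In $Q$, require it to be smaller. Then compare the two outputs. Monotonicity and continuity show that feasibility is unchanged. Homogenizing with a positive variable in place of $1$ leaves constraints of the forms
$$x<y,\qquad x+y<z,\qquad z<x+y,\qquad xy<zw.$$
Replace each constraint of the last form by $xy<uB$ and $uB<zw$, with new positive variables $u,B$. In a solution we may take $B$ so large that $B>y$ and $B>u+w$.

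Represent each variable by an interval of its own. Give each sum three new marks and each product five, keeping all these blocks disjoint. A comparison $x<y$ is a linear test. For $x+y<z$, require the two gaps of its block to exceed $x$ and $y$, and their union to be shorter than $z$. For $z<x+y$, reverse these tests.

For a product constraint $x'y'<z'w'$, use the tests
$$x'<|X|,\quad y'<|Y|,\quad |Z|<z',\quad |W|<w',\quad |X||Y|<|Z||W|.$$
Put $s$ between $s_2$ and $s_3$ for $xy<uB$, and below $s_1$ for $uB<zw$.

The tests imply the constraints. Conversely, a solution of the constraints extends to the marks by taking each auxiliary length close to the variable it copies. Our choice of $B$ gives the prescribed positions of $s$. ∎

### B.2 Proof of Lemma 6.3

Let $p$ be a mixed Nash stable point of a compatible landscape. By Lemma 5.1(c), its support contains only residents. It contains all of them, since the guard of a missing resident would invade.

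Extend the landscape to the marks. For each test we have $A_{ja}-A_{ra}>|X|$ and $A_{rb}-A_{jb}<|Z|$, and $A_{ji}>A_{ri}$ for every other resident $i$. Hence $(Ap)_j\le(Ap)_r$ implies $p_a|X|<p_b|Z|$. The second challenger gives $p_b|Y|<p_a|W|$. Multiplying these proves the test.

Conversely, take a solution of the system. Choose positive resident weights $w_i$ with
$$|Y|/|W|<w_a/w_b<|Z|/|X|$$
for each test. Take the ratio close enough to its lower bound that $w_a<w_b$ exactly when $|Y|<|W|$. Scaling the weights of each test separately, we can make $w_i$ increase along the order of the resident homozygotes.

Make all clusters tight, and set $A_{ii}=-D/w_i$ for the residents. As $D\to\infty$, the resident block divided by $D$ tends to $-\operatorname{diag}(1/w_i)$. This matrix has the stable polymorphism $w/\sum_iw_i$, so for large $D$ the block has a nearby one, $p$.

The excess fitnesses of the challengers are arbitrarily close to $p_a|X|-p_b|Z|$ and $p_b|Y|-p_a|W|$, and so are negative. Finally, choose the entries $A_{g_ii}$ low enough that every guard has negative excess fitness. ∎

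### B.3 Proof of Corollary 6.5

Apply the constructions of B.1 and Section 6.1 to
$$x_1+x_1<x_0,\qquad x_{i+1}x_0<x_i^2\ \ (1\le i<m),\qquad x_{m+1}<x_m.$$
This system has positive solutions, and each has $x_m/x_0<2^{-2^{m-1}}$. The last test places two genotypes inside the interval of $x_m$. The interval of $x_0$ lies within the range of the fitness values. ∎

### B.4 Proof of Lemma 6.6

By Lemma 5.1(a) and (c), the only possible mixed supports are the pairs $\{a,b\}$ of the tests. Each has $ab\succ aa,bb$, and alleles of other tests have negative excess fitness against it. The expression in (2) vanishes only on a null set. So diversity fails to be forced exactly when some compatible landscape lets every $j$ invade its own pair.

For a product test, (2) makes the excess fitness of $j$ a positive multiple of $|Z||W|-|X||Y|$.

For a linear test, $cc\prec dd$ gives $p_c<p_d$. The excess fitness is less than $p_c|J|-p_d|I|$, so invasion implies $|I|<|J|$. Conversely, as the clusters tighten, the excess fitness tends to $(|J|-|I|)/2$.

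Thus all the invasions can occur together exactly when the system is feasible. ∎

## C Missing Proofs of Section 7 (Survival of Diversity)

### C.1 Proof of Theorem 7.1

The genotype $ab$ is the best of the $2n-1$ genotypes carrying $a$ or $b$ with probability $1/(2n-1)$. This is independent of the order of the others. The second Kalmus condition has probability
$$\int_0^1\!\!\int_0^1(1-st)^{n-2}\,ds\,dt=\frac1{n-1}\sum_{i=1}^{n-1}\frac1i.$$
So the expected number of Kalmus pairs is $\lambda_n$.

Condition on all heterozygote scores, and let $q_{ab}$ be the conditional probability that $\{a,b\}$ is a Kalmus pair. It vanishes unless $a$ and $b$ are each other's best partners among the other alleles. Such pairs are disjoint, so the corresponding events are conditionally independent. Put $\Lambda=\sum q_{ab}$, so that $\mathbb E\Lambda=\lambda_n$.

Let $\theta=10L/n$. Except with probability $n^{-6}$, for every pair $a,b$, each box $[0,2^{-i}]\times[0,2^i\theta]$ within the unit square contains a point $(u_{aj},u_{bj})$ with $j\ne a,b$. A Kalmus pair then needs $u_{aa}u_{bb}\le2\theta$. Hence $\max q_{ab}=O(L^2/n)$.

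Resampling one heterozygote score $u_{cd}$ changes at most four of the $q_{ab}$. It changes none unless one of the following holds before or after resampling, possibly with $c$ and $d$ exchanged:

- $d$ is the best partner of $c$;
- the best partner of $c$ is $c'\ne d$, and $(u_{cd},u_{c'd})$ is coordinatewise minimal among the points $(u_{cj},u_{c'j})$, $j\ne c,c'$.

Given $c'$, the two coordinate orders are independent and uniform, so the expected number of minimal points is $O(L)$. By symmetry these events have probability $O(L/n)$. The Efron–Stein inequality gives
$$\operatorname{Var}\Lambda=O\Big(n^2\cdot\frac Ln\cdot\frac{L^4}{n^2}\Big)=O(L^5/n).$$
By Le Cam's inequality, the required distance is at most $\mathbb E\sum q_{ab}^2+\mathbb E|\Lambda-\lambda_n|=O(L^3/\sqrt n)$. The last assertion follows from Theorem 5.3. ∎

### C.2 Proof of Lemma 7.2

We adapt the second moment argument for cliques [3]. Put
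$$\delta=\sqrt{k^3/n},\qquad q=\delta k/n,\qquad \theta=q^{1/k},\qquad \theta'=\theta-1/k.$$
Then $\delta\to0$ and $\theta\to1$. Call a genotype *good* if its score is at most $\theta'$, and *bad* if its score exceeds $\theta$.

W.h.p. at least $N=\lfloor n/2k\rfloor$ homozygotes are neither good nor bad. Condition on the homozygote scores, and fix a set $V$ of $N$ such alleles. Let $X$ count the $k$-sets $S\subseteq V$ such that all heterozygotes within $S$ are good and every allele outside $V$ has a bad heterozygote with $S$.

Two uniform $k$-subsets of $V$ share $r\ge1$ elements with probability at most $(ek^2/rN)^r$. For such sets, the probability that both are counted is the product of their probabilities times
$$(\theta')^{-\binom r2}\left(1+\frac{q^{2-r/k}-q^2}{(1-q)^2}\right)^{n-N}.$$
By convexity in $r$, the second factor is at most $e^{2\delta r}$. Also $(\theta/\theta')^k=O(1)$. Therefore, for a constant $C_0$,
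$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{r=1}^k\left(C_0\delta^2\,\frac{q^{-r/2k}}r\right)^r.$$
The function $q^{-r/2k}/r$ is log-convex, with endpoint values $1+o(1)$ and $\delta^{-3/2}$. So the sum is $O(\sqrt\delta)$, and $X\ge\mathbb EX/2$ w.h.p.

The expected number of counted sets for which some allele of $V\setminus S$ has no bad heterozygote with $S$ is at most $Nq\,\mathbb EX\le\delta\,\mathbb EX$. Thus w.h.p. some counted set has a bad heterozygote with every allele outside it.

Give fitness $3$ to good genotypes, $1$ to bad ones and $2$ to the rest. On $S$ the landscape is a constant matrix minus the identity. The uniform population has fitness $3-1/k$, while every other allele has fitness at most $3-2/k$. This is a stable polymorphism. It persists when we subtract $\eta u_{ij}$ from each entry, for a small enough $\eta>0$ depending only on $n$. This defines $\psi_n$. ∎

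### C.3 Proof of Lemma 7.3

If (a) fails, Lemma 5.1(a) gives $r=\lceil k/L\rceil$ alleles whose mutual scores are all at most $1-L^3/k$. The expected number of such sets is at most $n^re^{-rL^2/3}$, which sums to $o(1)$ over $k\ge n^{1/3}$. W.h.p. fewer than $n/4$ homozygotes have score above $1-L^3n^{-1/3}$, so (a) also gives $k\le n/2$.

For (b), let $\bar u$ be obtained by rounding each coordinate of $u$ up to one of the values $(1+1/k)^{-s}$, $0\le s\le12kL$. The smallest value lies in the first step. The set $H'=\{u:\bar u\in H\}$ is contained in $H$ and contains $H/(1+1/k)$. Hence $\mu(H')\ge\mu(H)/e$.

Membership of a given point in $H'$ is a quadratic inequality in $D=O(kL)$ parameters. Any $N\ge D$ quadratics in $D$ variables have $O(N/D)^D$ sign patterns [18]. The sets $H'$ therefore have VC dimension $d=O(kL)$.

By [2], when $\gamma N\ge8$, the probability that $N$ independent points miss some such set of measure at least $\gamma$ is at most $2(2N+1)^d2^{-\gamma N/2}$. Apply this to the $n-k\ge n/2$ outside rows, with $\gamma=kL^3/(en)$. The bound is $e^{-\Omega(kL^3)}$, which allows a union bound over $S$ and $k$. ∎

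### C.4 Proof of Lemma 7.4

Put $R=L^{10}$, $\epsilon=L^{-20}$, $\rho=1+\epsilon$ and $\tau(u)=\min(u,1-u)$. Fix the list and $H=\{F\le\ell\}$, where $F(u)=\sum_ip_i\phi(u_i)$. Number the coordinates so that $p_1\ge\dots\ge p_k$, and scale $p$ and $\ell$ so that
$$\sup\big\{p_i|\phi(u)|\sqrt{i\tau(u)}\ :\ i\tau(u)\ge R/4\big\}=1.\tag{3}$$
We construct $T$, and then count the sets that can arise. Unless stated otherwise, probabilities refer to a uniform point of the cube. We use Chernoff's bound in this form: a sum of independent terms in $[0,b]$ with total mean $M$ exceeds $x$ with probability at most $e^{(2M-x)/b}$.

**Step 1: relaxing the threshold.** We claim that
$$\Pr[F\le\ell+L^{-2}]=O(\mu(H)+1/n).\tag{4}$$
Choose $(i,u^*)$ attaining at least $1/2$ in (3), and write $\tau=\tau(u^*)$. If $u^*<1/2$, let $J=[0,\tau]$ and $J'=[\frac12,\frac12+\tau]$. Otherwise let $J=[\frac12-\tau,\frac12]$ and $J'=[1-\tau,1]$. Translating one of the first $i$ coordinates from $J'$ to $J$ lowers $F$ by at least $1/(2\sqrt{i\tau})$.

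Translate each such coordinate independently with probability $\eta=1/(L\sqrt{i\tau})$. The number moved is binomial with mean $\sqrt{i\tau}/L\ge L^4/2$. Except with probability $1/n$ it is at least half its mean, and then $F$ falls by at least $1/(4L)$.

The density $g$ of the resulting point satisfies
$$\int g^L=\big(1+\tau[(1+\eta)^L+(1-\eta)^L-2]\big)^i=O(1).$$
By Hölder's inequality, that point lies in $H$ with probability $O(\mu(H)^{1-1/L})=O(\mu(H)+1/n)$. This proves (4).

**Step 2: splitting the sum.** For $r\ge0$ let $\kappa_r=k\rho^{-r}$ and $G_r=\{i:\kappa_{r+1}<i\le\kappa_r\}$. For $i\in G_r$ with $\kappa_r\ge L^{60}$, call the entry $u_i$ *extreme* if $\tau(u_i)\le R/\kappa_r$, and *ordinary* otherwise. Ordinary entries satisfy $i\tau(u_i)\ge R/2$.

Call a point *regular* if

- every coordinate has $\tau(u_i)>n^{-2}$;
- it has at most $RL^2$ extreme entries;
- the sum of $1/(\kappa_r\tau(u_i))$ over its ordinary entries is at most $L^3$.

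The last two quantities have means at most $2RL$ and $2L^2$. By Chernoff's bound, the irregular points have measure $O(1/n)$.

At least $1/(2\epsilon)$ indices $r$ have $L^{60}\le\kappa_r\le2L^{60}$. By averaging, for one of them, $r_0$, at most $2\epsilon RL^2k\le k/L$ regular listed points have an extreme entry in $G_{r_0}$.

Call the $m=\Theta(L^{60})$ coordinates in groups $r>r_0$ the *top* coordinates. From now on, "extreme" and "ordinary" refer only to the remaining coordinates. Accordingly,
$$F=F_{\rm top}+F_{\rm ext}+F_{\rm ord}.$$

**Step 3: ordinary entries.** Discard a coordinate $i$ if $|p_i\phi(u)|\le n^{-2}$ for all its ordinary values $u$. This changes $F_{\rm ord}$ by at most $1/n$. If $i$ is retained and $i/2\le i'\le i$, applying (3) at a witnessing value gives $p_{i'}\le n^2p_i$. So the retained weights in each dyadic range of indices lie within a factor $n^2$.

Round each retained $p_i$ to one of the two neighbouring powers of $\rho$, independently and without bias. The results $\hat p_i$ take $O(L^2/\epsilon)$ distinct values.

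At a regular point, (3) bounds the sum of the squares of the ordinary terms by $2L^3$. By Hoeffding's inequality, the rounding changes their sum by more than $L^{-4}$ with probability at most $n^{-3}$. Fix an outcome for which this happens at no regular listed point, and on a set of regular points of measure at most $1/n$.

Next clip each function $\hat p_i\phi$ to $[-1,1]$, which leaves its ordinary values unchanged. Round it towards zero to the set consisting of $0$ and the numbers $\pm(1+k^{-2/3})^{-s}$, $s\ge0$, of modulus at least $n^{-2}$. By Cauchy–Schwarz, the added error at a regular point is $O(k^{-1/6}L^{3/2}+1/n)$.

Sum these functions over the retained ordinary entries, round to a multiple of $1/n$, and call the result $\hat F_{\rm ord}$. Then
$$|\hat F_{\rm ord}-F_{\rm ord}|\le L^{-3}\tag{5}$$
at every regular listed point, and outside a set of measure $O(1/n)$.

**Step 4: top and extreme entries.** Define $\hat F_{\rm top}\le F_{\rm top}$ by rounding each top coordinate down to a power of $1+1/m$. Since $F_{\rm top}(u/(1+1/m))\le\hat F_{\rm top}(u)$, every real $x$ satisfies
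$$\Pr[\hat F_{\rm top}\le x]\le e\Pr[F_{\rm top}\le x].\tag{6}$$

For integer $s$ put $\beta_s=(R/k)\rho^{-s}$. An extreme entry belongs to the *cell* $(r,s)$ if $i\in G_r$ and $\beta_{s+1}<\tau(u_i)\le\beta_s$. Here $0\le r\le r_0$ and $r+s\ge0$. We distinguish lower cells, where $u_i<1/2$, from upper cells. The expected count in a cell is $\lambda=|G_r|(\beta_s-\beta_{s+1})$.

Call an upper cell a *border* cell if $r=0$ or $r+s\le1$. The border cells have total expected count $O(\epsilon RL)=o(1)$. Define $\hat F_{\rm ext}\le F_{\rm ext}$ by replacing terms in border cells by zero, and every other extreme term by its infimum over its cell. This depends only on the vector $c$ of cell counts.

Call $c$ *admissible* if it has at most $RL^2$ entries in total and none in $G_{r_0}$. Transform an admissible $c$ into $c'$ as follows:

- move lower entries from $(r,s)$ to $(r+1,s+1)$;
- delete entries in border cells;
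- move the other upper entries from $(r,s)$ to $(r-1,s-1)$.

Weights increase with $r$, and $\phi$ is increasing with $\phi(1/2)=0$. So every term in a new cell is at most every term in the old one. Every point with counts $c'$ therefore has $F_{\rm ext}\le\hat F_{\rm ext}(c)$.

The groups $G_0,\dots,G_{r_0}$ have size at least $L^{39}$, and each entry is extreme with probability at most $2L^{-50}$. For count vectors with at most $RL^2=L^{12}$ entries, the multinomial formula thus gives, uniformly,
$$\Pr[c]=(1+o(1))\Pr[\text{no extreme entry}]\prod_{\text{cells }z}\frac{\lambda_z^{c_z}}{c_z!}.$$
The move is injective on non-border cells and changes each $\lambda_z$ by a factor $1+O(\epsilon)$. Since $\epsilon L^{12}=o(1)$, it changes the product over these cells by a factor $1+o(1)$. Summing over the deleted border counts costs a factor $e^{o(1)}$. Hence the admissible preimages of $c'$ have total probability at most $2\Pr[c']$, and
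$$\Pr[c\text{ admissible},\ \hat F_{\rm ext}\le x]\le2\Pr[F_{\rm ext}\le x].\tag{7}$$

**Step 5: the set $T$.** Let $T$ consist of all irregular points, together with the regular points that have admissible counts and satisfy
$$\hat F_{\rm top}+\hat F_{\rm ext}+\hat F_{\rm ord}\le\ell+L^{-3}.\tag{8}$$
By (5) and the choice of $r_0$, it contains all but at most $k/L$ listed points.

To bound its measure, replace each extreme entry by a fresh uniform ordinary value. Let $F^*$ be the resulting sum over all non-top coordinates. Then $F^*$, the top coordinates, and the positions and values of the extreme entries are mutually independent.

By (3), $|F^*-F_{\rm ord}|$ is bounded by a sum of independent terms in $[0,2L^{-5}]$ with total mean
$$O\Big(\sum_{i>m}\frac Ri\cdot\frac1{\sqrt i}\Big)=O(L^{-20}).$$
It is therefore at most $L^{-3}$, except with probability $1/n$. Using (5), and then (6) and (7) conditionally, we obtain
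$$\begin{aligned}
\mu(T)&\le\Pr[c\text{ admissible},\ \hat F_{\rm top}+\hat F_{\rm ext}+F^*\le\ell+3L^{-3}]+O(1/n)\\
&\le2e\Pr[F_{\rm top}+F_{\rm ext}+F^*\le\ell+3L^{-3}]+O(1/n)\\
&\le2e\Pr[F\le\ell+4L^{-3}]+O(1/n).
\end{aligned}$$
By (4), this is $O(\mu(H)+1/n)$.

**Step 6: counting.** We count in the original numbering of the coordinates. There are $L^{O(k)}$ choices for $r_0$ and the group of each coordinate. These determine regularity and the cells.

Step 3 uses $L^{O(1)}$ rounded functions. Each is monotone, takes values in a fixed set of size $O(k^{2/3}L)$, and jumps only between steps. So there are $\exp(k^{2/3}L^{O(1)})\le e^k$ choices for these functions, and $L^{O(k)}$ ways to assign them to coordinates. This determines $\hat F_{\rm ord}$.

Now describe a regular point by its cell counts, the integer $n\hat F_{\rm ord}$, and the indicators of the rounded values of its top coordinates. This is an integer vector of dimension $d=L^{O(1)}$ with $N=n^{O(d)}$ possible values. Condition (8) is a half-space in this vector, and half-spaces cut out at most $(N+1)^{d+1}\le e^k$ subsets. Altogether $L^{O(k)}$ sets $T$ arise, and we let $\mathcal F$ consist of them. ∎

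### C.5 Proof of Theorem 7.5

The lower bound follows from Lemma 7.2.

For the upper bound, draw additional independent scores $u'_{ii}$, uniform on $[0,1/2]$. The *modified row* of $i\in S$ has $u'_{ii}$ in place of $u_{ii}$. If $u_{ii}>1-L^3/k$, this replacement keeps the row in any threshold set containing it.

By Lemmas 7.3 and 7.4, w.h.p. every permitted set $S$ of size $k\ge n^{1/3}$ has a subset $S'$ and a set $T\in\mathcal F$ such that

- $|S'|\ge k-2k/L$ and $\mu(T)=O(kL^3/n)$;
- every $i\in S'$ has $u_{ii}>1-L^3/k$, and its modified row lies in $T$.

Fix $S$, $S'$ and $T$. Each modified row lies in $T$ with probability at most $2\mu(T)$, and the modified rows are independent of the true homozygote scores.

We use Finner's inequality [7]: if events $E_i$ are determined by independent variables, each of which affects at most two events, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$. Each score occurs in at most two rows. The probability for our fixed triple is therefore at most
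$$\left(\frac{L^3}k\sqrt{2\mu(T)}\right)^{|S'|}\le\left(\frac{L^{O(1)}}{\sqrt{kn}}\right)^k,$$
where we used $n^{2k/L}=e^{2k}$.

There are at most $(en/k)^k\,2^k\,L^{O(k)}$ triples. The total probability for size $k$ is thus at most
$$\Big(L^{O(1)}\sqrt{n/k^3}\Big)^k.$$
For a large enough constant $C$, its sum over $k\ge n^{1/3}L^C$ tends to zero. ∎
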